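# The exact regularization threshold for tensor methods in unconstrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a convex function on $\mathbb R^n$ whose $p$th derivative is $L$-Lipschitz. Tensor methods minimize its Taylor polynomial of degree $p$ regularized by the term $\frac{cL}{(p+1)!}\|h\|^{p+1}$. This model majorizes $f$ for $c\ge1$, and Nesterov proved that it is convex for $c\ge p$. We determine what happens in between. For $n\ge2$, the smallest $c$ that guarantees convexity is $1+\sqrt2$ for $p=3$, and it is $p$ for every $p\ge4$. The same number is a computational threshold. For fixed $p\ge3$ and fixed rational $c>0$ at or above it, the model can be minimized to any given accuracy in polynomial time. Below it, even coming within a small fixed relative distance of a local minimizer is NP-hard, although $f$ is convex. For $c>1$, approximate stationary points can still be found by solving a dimension-independent number of convex auxiliary problems exactly. Using them, we reduce the factor $p+1$ in the convergence bound of the basic tensor method to $\sqrt p$.

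**Keywords** High-order methods · Tensor methods · Convex optimization · Sharp constants · NP-hardness

**Mathematics Subject Classification** 90C25 · 90C60 · 41A44

## 1 Introduction

**Motivation** Let $\Phi(h)$ be the Taylor polynomial of degree $p$ of a convex function $f$ at a point $x$, and let $L$ be a Lipschitz constant of the $p$th derivative of $f$. One step of a tensor method minimizes the model

$$
\Omega_c(h)=\Phi(h)+\frac{cL}{(p+1)!}\|h\|^{p+1}. \tag{1.1}
$$

For $c\ge1$ this is an upper bound for $f(x+h)$, which is enough for the convergence of the basic method. This range goes back to Baes [3]. Nesterov [12, Theorem 1] made the step implementable by proving that $\Omega_c$ is convex for $c\ge p$. (In the notation of [12], $c=pM/L$.) A footnote there observes that this argument does not cover the model of [3].

This leaves the interval $1\le c<p$ unexplained. Is the factor $p$ only a feature of the proof? If convexity is lost somewhere in this interval, does the step become difficult? The second question does not reduce to the first. The model stays close to a convex function, and nonconvex regularized models can be tractable, as the cubic regularization of an indefinite quadratic is.

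To our knowledge, neither question has been answered. Later work has studied inexact solution of the auxiliary problem [8], minimization of general convex polynomials [14], and regularization large enough to give sum-of-squares certificates [1, 6, 15]. In the last group of papers, the required parameter depends on the Taylor coefficients. The hardness results for cubic forms on a sphere [11] and for local minimizers of quadratic programs [2] do not apply directly to (1.1), since $\Phi$ must come from a convex function with a prescribed Lipschitz constant.

We show that, for $p\ge3$, both questions are governed by the number

$$
c_p=\begin{cases}1+\sqrt2,&p=3,\\ p,&p\ge4.\end{cases}
$$

In Sect. 2 we prove that the third-order model is convex already for $c\ge1+\sqrt2$. This improves Theorem 1 of [12], as well as the condition number of the auxiliary problem in its Sect. 5. The proof uses convexity of $f$ on the whole space, and the improvement fails without it.

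In Sect. 3 we show that $c_p$ cannot be lowered in any dimension $n\ge2$. No other smooth regularizer that is independent of $f$ can be smaller on average.

In Sect. 4 we prove that minimizing (1.1) is NP-hard for every fixed rational $c\in(0,c_p)$. This remains true if we ask only for a point near some local minimizer.

In Sect. 5 we show that this obstruction does not extend to approximate stationary points when $c>1$. The choice $c=\frac43\sqrt p$, which lies in the hard range, then gives a step with a better guarantee than the one in [12]. The gain is in the constant; the order of convergence is unchanged. Section 6 contains some open questions.

**Notations and generalities** We work in $\mathbb R^n$ with the standard Euclidean norm. Any other Euclidean norm reduces to this one by a change of variables. By Banach's theorem [4], the norm of a symmetric $j$-linear form $S$ satisfies

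$$
\|S\|=\max_{\|h_i\|\le1}S[h_1,\dots,h_j]=\max_{\|h\|\le1}|S[h]^j|. \tag{1.2}
$$

Throughout, $p\ge3$ and $L>0$. The class $\mathcal F_p(L)$ consists of the convex, $p$ times differentiable functions on $\mathbb R^n$ with $\|D^pf(x)-D^pf(y)\|\le L\|x-y\|$. Put

$$
\ell=\frac{L}{(p+1)!},\qquad d(h)=\|h\|^{p+1},\qquad \Phi(h)=\sum_{i=0}^p\frac1{i!}D^if(x)[h]^i,
$$

so that $\Omega_c=\Phi+c\ell d$. For $f\in\mathcal F_p(L)$, Taylor's formula gives

$$
|f(x+h)-\Phi(h)|\le\ell\|h\|^{p+1}, \tag{1.3}
$$

$$
\|\nabla f(x+h)-\nabla\Phi(h)\|\le(p+1)\ell\|h\|^{p}, \tag{1.4}
$$

$$
\|\nabla^2f(x+h)-\nabla^2\Phi(h)\|\le p(p+1)\ell\|h\|^{p-1}. \tag{1.5}
$$

For a unit vector $u$ we have

$$
D^2d(h)[u]^2=(p+1)\|h\|^{p-1}+(p^2-1)\|h\|^{p-3}\langle h,u\rangle^2. \tag{1.6}
$$

Convexity of $\Omega_c$ for $c\ge p$ follows from (1.5), (1.6) and $\nabla^2f(x+h)\succeq0$. This is the argument of [12].

## 2 Convexity of the third-order model

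That argument uses convexity of $f$ only at the point $x+h$. For $p=3$ we can do better, because a central second difference of a cubic polynomial reproduces its second derivative exactly, whatever the length of the step.

**Theorem 1** *Let $f:\mathbb R^n\to\mathbb R$ be convex. Let $\Phi$ be a polynomial of degree at most three such that $|f(x+h)-\Phi(h)|\le\ell\|h\|^4$ for all $h$. Then, for all $h$ and all unit vectors $u$,*

$$
D^2\Phi(h)[u]^2\ge-\ell\left(4(1+\sqrt2)\|h\|^2+8\langle h,u\rangle^2\right). \tag{2.1}
$$

*Consequently, $\Phi(h)+c\ell\|h\|^4$ is convex for all $c\ge1+\sqrt2$.*

*Proof* Let $r=\|h\|$ and $s>0$. Second differences of $f$ are nonnegative. Therefore

$$
\begin{aligned}
s^2D^2\Phi(h)[u]^2&=\Phi(h+su)+\Phi(h-su)-2\Phi(h)\\
&\ge-\ell\left(\|h+su\|^4+\|h-su\|^4+2r^4\right)\\
&=-\ell\left(4r^4+2s^4+4r^2s^2+8s^2\langle h,u\rangle^2\right).
\end{aligned}
$$

Divide by $s^2$ and take $s^2=\sqrt2\,r^2$, or let $s\to0$ if $r=0$. This gives (2.1). By (1.6), the second derivative of $\|h\|^4$ along $u$ is $4r^2+8\langle h,u\rangle^2$, and the last statement follows. □

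The auxiliary problem in [12, Sect. 5] is solved by a gradient method whose scaling function is a multiple of

$$
\rho(h)=\tfrac12D^2f(x)[h]^2+c\ell\|h\|^4 .
$$

Theorem 1 improves the corresponding condition number.

**Corollary 1** *Let $f\in\mathcal F_3(L)$ and $c=\tau^2(1+\sqrt2)$ with $\tau>1$. Then, for all $h$,*

$$
\left(1-\tfrac1\tau\right)\nabla^2\rho(h)\preceq\nabla^2\Omega_c(h)\preceq\left(1+\tfrac1\tau\right)\nabla^2\rho(h). \tag{2.2}
$$

*Proof* We have $\nabla^2\Omega_c(h)=\nabla^2\rho(h)+D^3f(x)[h]$. By Theorem 1,

$$
0\preceq\nabla^2\Omega_{c_3}(\pm\tau h)=\nabla^2\rho(h)\pm\tau D^3f(x)[h].\qquad\square
$$

Lemma 4 of [12] requires $c=3\tau^2$ for the same conclusion. At $c=3$ its bound $\frac{\tau+1}{\tau-1}$ for the condition number is infinite, while (2.2) gives a value below $18.5$.

Two assumptions of Theorem 1 deserve a comment. First, convexity is needed far from the step. The function

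$$
f(t,s)=7t^2+\epsilon s^2-\operatorname{Re}(t+\mathrm is)^4,\qquad\epsilon>0,
$$

has $\ell=1$, and it is convex on a thin rectangle around the segment joining $x=(-1,0)$ to the origin. At the origin, the second derivative in $s$ of its model is $2\epsilon+4c-12$. Thus, on general convex domains the constant $3$ is optimal.

Second, the degree must be at most three. For $p\ge4$ and $0<\delta\le\frac12$, consider

$$
\Phi(h)=2^{-p-1}\delta^{-4}\left((h-1)^2-\delta^2\right)^2,\qquad h\in\mathbb R .
$$

This polynomial differs from its convex envelope by at most $|h|^{p+1}$, while $\Phi''(1)\to-\infty$ as $\delta\to0$. Hence, for $p\ge4$, inequality (1.3) at one point $x$ does not imply convexity of the model with any constant.

## 3 Worst-case functions

We now construct functions whose models are nonconvex for a given $c<c_p$. The construction contains a free cubic form, which will be used in Sect. 4.

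Let $n=m+1\ge2$, and write $z=(t,y)\in\mathbb R\times\mathbb R^m$. Put $e=(1,0)$ and $x=-e$. Define a form of degree $p+1$ by

$$
Q(z)=\begin{cases}-t^4+2(1+\sqrt2)\,t^2\|y\|^2,&p=3,\\[2pt] -\operatorname{Re}\,(t+\mathrm i\|y\|)^{p+1},&p\ge4.\end{cases}
$$

In both cases $Q$ is a polynomial in $t$ and $\|y\|^2$. It satisfies

$$
|Q(z)|\le\|z\|^{p+1},\qquad Q(t,0)=-t^{p+1},\qquad \nabla^2_{yy}Q(e)=(p+1)c_p\,I. \tag{3.1}
$$

For $p=3$, the first relation follows from $Q\ge-t^4$ and

$$
\|z\|^4-Q(z)=\left(\sqrt2\,t^2-\|y\|^2\right)^2 .
$$

By (1.2) and (3.1), we have $\|D^jQ(z)\|\le(p+1)!\,\|z\|^{p+1-j}$ for $j\le p+1$.

The form $Q$ is not convex, so we have to switch it off at infinity. This can be done at an arbitrarily small cost in the Lipschitz constant.

**Lemma 1** *For every $\epsilon>0$ there are a radius $R=R(p,\epsilon)$ and a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$, equal to one for $\|z\|\le2$ and to zero for $\|z\|\ge R$, such that*

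$$
\|D^j(\chi Q)(z)-\chi(z)D^jQ(z)\|\le\epsilon\|z\|^{p+1-j},\qquad1\le j\le p+1. \tag{3.2}
$$

*Proof* Fix a smooth $\eta:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $\nu\ge1$ put

$$
\chi(z)=\eta\left(\tfrac1\nu\ln\tfrac{\|z\|}2\right),\qquad\chi(0)=1.
$$

If $z\ne0$ and $\|h\|=1$, then $\|z+\tau h\|=|\zeta+\tau|$ for a complex number $\zeta$ with $|\zeta|=\|z\|$. Hence the $i$th derivative of $\ln\|z+\tau h\|$ at $\tau=0$ is at most $(i-1)!\,\|z\|^{-i}$ in absolute value. By the chain rule,

$$
|D^i\chi(z)[h]^i|\le C\nu^{-1}\|z\|^{-i},\qquad1\le i\le p+1,
$$

where $C$ depends only on $p$. The Leibniz rule and (1.2) give (3.2) for $\nu$ large enough. □

Fix $c\in(0,c_p)$, and choose a rational $\epsilon$ such that

$$
0<\epsilon<c,\qquad c(1+2\epsilon)+\epsilon<c_p. \tag{3.3}
$$

For the functions constructed below we take $\ell=1+2\epsilon$ and $L=(p+1)!\,\ell$. Put $\sigma=c\ell-\epsilon$ if $p=3$, and $\sigma=c\ell$ if $p\ge4$. Then $0<\sigma<c_p-\epsilon$.

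Let $P$ be any cubic form on $\mathbb R^m$ with $|P(y)|\le\|y\|^3$. Our family of functions is

$$
\begin{aligned}
f_P(z)&=\chi(z)Q(z)+G(z),\\
G(z)&=K_4\|z\|^4+K_2t^2+\epsilon\|z\|^2+\tfrac\epsilon2P(y)-(p+1)(1+\sigma)t .
\end{aligned} \tag{3.4}
$$

Here $K_4=\epsilon$ if $p=3$. If $p\ge4$, then $K_4$ is an integer with $4(K_4-\epsilon)\ge(p+1)!\,R^{p-3}$.

**Lemma 2** *If $K_2$ is large enough, depending only on $p$ and $\epsilon$, then $f_P\in\mathcal F_p(L)$.*

*Proof* By (3.2), $\|D^{p+1}(\chi Q)\|\le(p+1)!+\epsilon$. The norm of $D^{p+1}G$ is $24\epsilon$ for $p=3$ and zero for $p\ge4$. Thus $\|D^{p+1}f_P\|\le L$.

Let $r=\|z\|$. We have $\nabla^2\|z\|^4\succeq4r^2I$, and $\nabla^2P\succeq-6rI$ by (1.2). Using (3.2) with $j=2$ and the inequality $3r^2-3r+2\ge1$, we get

$$
\nabla^2f_P(z)\succeq\chi\nabla^2Q(z)+2K_2\,ee^T+\left(4(K_4-\epsilon)r^2+\epsilon\right)I .
$$

If $p\ge4$, then $\chi\nabla^2Q\succeq-(p+1)!\,R^{p-3}r^2I$. So $f_P$ is convex for every $K_2\ge0$.

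If $p=3$, then $\|\chi\nabla^2Q\|\le\Lambda:=24R^2$ and $\nabla^2_{yy}Q=4c_3t^2I\succeq0$. Hence, for $u=(u_0,u')$,

$$
\chi D^2Q(z)[u]^2\ge-\Lambda u_0^2-2\Lambda|u_0|\,\|u'\|\ge-\left(\Lambda+\frac{\Lambda^2}\epsilon\right)u_0^2-\epsilon\|u'\|^2 .
$$

It is enough to take $2K_2\ge\Lambda+\Lambda^2/\epsilon$. □

This proof explains why order three is special. For $p\ge4$, a large convex quartic term does not affect $L$, and it repairs the convexity of any form $Q$. For $p=3$ such a term is not available, and we needed $Q$ to be convex in $y$.

Near $x$, the function $f_P$ coincides with the polynomial $Q+G$ of degree $p+1$. Its Taylor polynomial is obtained by subtracting the leading form of $Q+G$ evaluated at $z-x$. Therefore

$$
\Omega_c(z-x)=Q(z)-Q(z-x)+G(z)+\sigma\|z-x\|^{p+1}. \tag{3.5}
$$

On the axis $y=0$, this function equals

$$
\omega(t)=(t+1)^{p+1}-t^{p+1}+\sigma|t+1|^{p+1}+K_4t^4+(K_2+\epsilon)t^2-(p+1)(1+\sigma)t .
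$$

Since $\sigma>0$, the sum of the first three terms has second derivative bounded below. We fix an integer $K_2$ so large that Lemma 2 applies and $\omega''>0$. Note that $\omega'(0)=0$. Thus $t=0$ is the only stationary point of $\omega$, and it is the minimizer.

Across the axis, the curvature at $z=0$ is negative. Indeed, by (3.1) and (3.5),

$$
\nabla^2_{yy}\Omega_c(e)=\left(2\epsilon-(p+1)(c_p-\sigma)\right)I\prec0. \tag{3.6}
$$

None of the constants chosen above depends on $m$ or $P$.

**Theorem 2** *Let $p\ge3$, $n\ge2$ and $c>0$. The model $\Omega_c$ is convex for all $f\in\mathcal F_p(L)$ and all $x$ if and only if $c\ge c_p$.*

*Proof* Sufficiency follows from Theorem 1 for $p=3$, and from (1.5) and (1.6) for $p\ge4$. For $c<c_p$, take $P=0$ and use Lemma 2 and (3.6). Multiplying $f_P$ by a positive constant gives any prescribed value of $L$. □

The coefficients in (2.2) are therefore optimal too: validity of (2.2) with a larger $\tau$ would imply convexity of $\Omega_{c/\tau^2}$. Changing the shape of the regularizer does not help either.

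**Corollary 2** *Let $n\ge2$ and $\psi\in C^2(\mathbb R^n)$ with $\psi(0)=0$. Suppose that $\Phi+\psi$ is convex for all $f\in\mathcal F_p(L)$ and all $x$. Then the mean value of $\psi$ over any circle of radius $r$ centered at the origin is at least $\frac{c_pL}{(p+1)!}r^{p+1}$.*

*Proof* By (3.5), the Taylor polynomial of $f_P$ satisfies $D^2\Phi(e)[u]^2\le2\epsilon-(p+1)c_p$ for all unit $u\perp e$. The class $\mathcal F_p(L)$ is invariant under rotations and under the maps $f\mapsto r^{p+1}f(\cdot/r)$. Normalizing $f_P$ and letting $\epsilon\to0$, we obtain

$$
D^2\psi(h)[u]^2\ge\frac{c_pL}{p!}\|h\|^{p-1}\qquad\text{for all unit }u\perp h .
$$

In polar coordinates $(r,\varphi)$ on a plane through the origin, the left-hand side is $r^{-1}\psi_r+r^{-2}\psi_{\varphi\varphi}$. Averaging over $\varphi$ removes the second term. It remains to multiply by $r$ and integrate. □

## 4 Complexity of the tensor step

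For $P=0$, the minimizers of (3.5) lie off the axis and form spheres around it. The form $P$ then decides which points of these spheres are best. We keep the notation of Sect. 3 and put $P_*=\min_{\|v\|=1}P(v)$.

**Lemma 3** *There is $\gamma_0>0$, independent of $m$ and $P$, such that the function (3.5) has the following properties.*

1. *If $z=(t,y)$ is a local minimizer, then $\|y\|\ge\gamma_0$ and $\|z-x\|\le1/\gamma_0$. Moreover, $y/\|y\|$ is a local minimizer of $P$ on the unit sphere.*
2. *If the value at $z=(t,y)$ exceeds the minimum by at most $\delta\le\gamma_0$, then $\|y\|\ge\gamma_0$ and $P(y/\|y\|)\le P_*+2\delta/(\epsilon\gamma_0^3)$.*

*Proof* For $y=sv$ with $\|v\|=1$, the function (3.5) has the form

$$
W_\lambda(t,s)=W_0(t,s)+\tfrac\epsilon2\lambda s^3,\qquad\lambda=P(v)\in[-1,1].
$$

Here $W_0$ is a $C^2$ function, even in $s$ and independent of $m$ and $P$, with $W_0(t,0)=\omega(t)$. Each $W_\lambda$ is the sum of $c\ell\|(t+1,s)\|^{p+1}$ and a polynomial of degree at most $p$ with bounded coefficients. Hence its stationary points and its level sets are bounded uniformly in $\lambda$.

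The only stationary point of (3.5) on the axis is the origin, and by (3.6) it is not a local minimizer. Thus a local minimizer gives a stationary point of some $W_\lambda$ with $s>0$.

Suppose that such stationary points $(t_j,s_j)$ of $W_{\lambda_j}$ converge to $(t,0)$. Then $\omega'(t)=0$, so $t=0$. Since $\partial_sW_\lambda(\cdot,0)=0$, we get

$$
0=s_j^{-1}\partial_sW_{\lambda_j}(t_j,s_j)\to\partial_s^2W_0(0,0),
$$

which contradicts (3.6). This proves the bounds in the first statement. Its last assertion follows by varying $v$ with $t$ and $s$ fixed.

Let $\mu=\min W_0$. By (3.6), $\mu<\omega(0)=\min\omega$. Since $P_*\le0$, the minimum of (3.5) is at most $\mu$. The set

$$
\left\{(t,s,\lambda):\ s\ge0,\ |\lambda|\le1,\ W_\lambda(t,s)\le\tfrac12(\mu+\omega(0))\right\}
$$

is compact and does not meet $\{s=0\}$. This gives $\|y\|\ge\gamma_0$ in the second statement, for $\gamma_0$ small enough. Finally, replacing $v$ by a minimizer of $P$ decreases (3.5) by $\frac\epsilon2s^3(P(v)-P_*)$, and this decrease is at most $\delta$. □

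We need a cubic form for which every local minimizer solves a hard problem. We combine the quadratic program of Ahmadi and Zhang [2] with Nesterov's passage from quadratic forms on a simplex to cubic forms on a sphere [11]. Complex variables are used to exclude degenerate local minimizers.

Consider a graph with vertices $1,\dots,N$, adjacency matrix $A$ and stability number $\alpha$. Given an integer $k\in[1,N]$, it is NP-hard to decide whether $\alpha>k$. The Motzkin–Straus theorem [10] states that the minimum of $\langle(I+A)\xi,\xi\rangle$ on the standard simplex of $\mathbb R^N$ is $1/\alpha$.

Put $\kappa=k+\frac12$. For $\xi=(\xi_0,\xi')$ in the standard simplex of $\mathbb R^{N+1}$, define

$$
q(\xi)=\kappa\langle(I+A)\xi',\xi'\rangle-\Big(\sum_{i=1}^N\xi_i\Big)^2 .
$$

On this simplex, $2(\kappa-q(\xi))=\sum_{i,j=0}^NS_{ij}\xi_i\xi_j$, where

$$
S_{ij}=\begin{cases}2k+1,&i=0\text{ or }j=0,\\ 2,&i,j\ge1\text{ are equal or adjacent},\\ 2k+3,&\text{otherwise.}\end{cases}
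$$

Introduce complex variables $a_i$ and $w_{ijl}$, regard $y=(a,w)$ as a real vector, and put

$$
P(y)=\operatorname{Re}Z(y),\qquad Z(y)=\frac1{2k+3}\sum_{i,j=0}^N\sum_{l=1}^{S_{ij}}w_{ijl}\,a_ia_j. \tag{4.1}
$$

By the Cauchy–Schwarz inequality, for $a\ne0$ and $\xi_i=|a_i|^2/\|a\|^2$ we have

$$
\min_{\|w\|=b}P(a,w)=-\frac{b\,\|a\|^2}{2k+3}\sqrt{2(\kappa-q(\xi))}. \tag{4.2}
$$

In particular, $|P(y)|\le\|y\|^3$.

**Lemma 4** *Let $v=(a,w)$ be any local minimizer of (4.1) on the unit sphere, and let $\beta=\frac{2}{3\sqrt3\,(2k+3)}$.*

1. *If $\alpha\le k$, then $|a_0|^2=\frac23$ and $P_*=-\beta\sqrt{2k+1}$.*
2. *If $\alpha>k$, then $a_0=0$ and $P_*\le-\beta\sqrt{2k+1+\frac1{k+1}}$.*

*Proof* If $Z(v)=0$, then by the open mapping theorem $P$ is negative at points arbitrarily close to $v$. Normalizing these points contradicts local minimality. Hence $Z(v)\ne0$, and so $a\ne0$ and $w\ne0$.

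A local minimizer of a nonzero linear function on a sphere of positive dimension is global. Thus $w$ attains the minimum in (4.2) with $b=\|w\|$. This minimizer depends continuously on $(a,b)$. With the phases of the $a_i$ fixed, $a$ depends continuously on $(\|a\|,\xi)$. Therefore the right-hand side of (4.2) has a local minimum at our point, subject to $b^2+\|a\|^2=1$ and to $\xi$ lying in the simplex. It follows that $\|a\|^2=\frac23$ and that $\xi$ is a local minimizer of $q$. Formula (4.2) also shows that

$$
P_*=-\beta\sqrt{2(\kappa-\min q)} .
$$

Let $\alpha\le k$. By the Motzkin–Straus theorem, $q(\xi)>0$ whenever $\xi'\ne0$, and then shrinking $\xi'$ decreases $q$. Hence $\xi_0=1$ and $\min q=0$.

Let $\alpha>k$. The uniform distribution on a stable set of size $k+1$ gives $q=-\frac1{2(k+1)}$. This proves the bound for $P_*$. By homogeneity, it also shows that $\xi'=0$ is not a local minimizer.

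Suppose that $\xi_0>0$. Then $\xi'$ can be scaled up and down, so $q(\xi)=0$. Hence the normalized vector $\xi'$ is a local minimizer of the form $I+A$ on the simplex, with value $1/\kappa$. Its support contains no induced path $i,j,l$, since the form equals $-2$ on the direction $e_i-2e_j+e_l$. So the support induces a disjoint union of, say, $r$ cliques. On this face, the form is the sum of the squared masses of the cliques, and its only locally minimal value is $1/r$. This is impossible, because $\kappa$ is not an integer. Thus $\xi_0=0$. □

Let us specify the computational problem. The order $p$ and a rational $c>0$ are fixed. The input consists of a rational $L>0$ and the list of all coefficients of a rational polynomial $\Phi$ in $n$ variables. It is promised that $\Phi$ is the Taylor polynomial of degree $p$ of some $f\in\mathcal F_p(L)$. For a tolerance $\gamma\in(0,1)$, consider two tasks.

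- **(V)** Find $h$ with $\Omega_c(h)\le\min\Omega_c+\gamma\ell/n^2$.
- **(D)** Find $h$ with $\|h-\bar h\|\le\gamma\|\bar h\|$ for some local minimizer $\bar h$ of $\Omega_c$.

**Theorem 3** *Fix $p\ge3$ and a rational $c>0$.*

1. *If $c\ge c_p$, then (V) is solvable in time polynomial in the input length and $\ln\frac1\gamma$. If $c>c_p$, the same is true for (D).*
2. *If $c<c_p$, then there is $\gamma=\gamma(p,c)>0$ for which both (V) and (D) are NP-hard.*

*Proof* Let $c\ge c_p$, and let $\Sigma$ be the sum of the absolute values of the coefficients of $\Phi$. All minimizers of $\Omega_c$ lie in the ball of radius $\max\{1,\Sigma/(c\ell)\}$. The model is convex by Theorem 2, and it can be evaluated to any precision in polynomial time. So the ellipsoid method [9] solves (V).

If $c>c_p$, then $\Omega_c=\Omega_{c_p}+(c-c_p)\ell d$ is uniformly convex of degree $p+1$. If $\nabla\Phi(0)=0$, its minimizer is $\bar h=0$. Otherwise, an upper bound for $\nabla^2\Omega_c$ on the unit ball shows that $\ln(1/\|\bar h\|)$ is polynomially bounded from above. Thus (D) reduces to (V) with polynomially many digits of accuracy.

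Now let $c<c_p$. We use the function (3.4) with the form (4.1). Then $k^2\le n=O(N^3)$. For $p\ge4$, its Taylor polynomial is rational and can be written down in polynomial time.

For $p=3$, we first replace $1+\sqrt2$ in the definition of $Q$ by a rational number $c'$ with $c(1+2\epsilon)+\epsilon<c'<1+\sqrt2$. The inequalities $|Q|\le\|z\|^4$ and $\nabla^2_{yy}Q\succeq0$ are preserved, and (3.6) holds with $c'$ in place of $c_3$. Hence Lemmas 1–3 remain valid, and the input is again rational. We may also assume that $\gamma_0$ is rational.

Let $h$ solve (D) with $\gamma\le\gamma_0^2/3$. By Lemma 3, $\|h-\bar h\|\le\gamma_0/3$. By Lemmas 3 and 4, the coordinate $a_0$ of $\bar h$ is zero if $\alpha>k$, and it has modulus at least $\sqrt{2/3}\,\gamma_0$ otherwise. Thus $\alpha>k$ if and only if the same coordinate of $h$ has modulus below $\frac25\gamma_0$.

The two values in Lemma 4 differ by at least $C^{-1}k^{-5/2}\ge C^{-1}n^{-2}$, where $C$ is an absolute constant. Let $h$ solve (V) with $\gamma$ so small that $\gamma\ell\le\gamma_0$ and $2\gamma\ell/(\epsilon\gamma_0^3)<C^{-1}$. By Lemma 3, the $y$-component of $h$ satisfies

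$$
P(y/\|y\|)<-\beta\sqrt{2k+1}
$$

if and only if $\alpha>k$. After checking the sign and squaring, this is a comparison of rational numbers. □

## 5 Steps below the threshold: implementation details

Tensor methods are often analyzed with approximate stationary points in place of minimizers [5, 8]. Let us call $h$ *$\theta$-stationary* if

$$
\|\nabla\Omega_c(h)\|\le\theta(p+1)\ell\|h\|^p. \tag{5.1}
$$

Theorem 3 does not apply to such points. For example, the saddle point in (3.6) satisfies (5.1).

For $1<c<p$ we have $\Omega_c=\Omega_p-(p-c)\ell d$, which is a difference of convex functions. The standard linearization scheme for such differences [13] reads

$$
\boxed{\ h_0=0,\qquad h_{k+1}\in\operatorname*{Arg\,min}_h\left\{\Omega_p(h)-(p-c)\ell\langle\nabla d(h_k),h\rangle\right\},\quad k\ge0.\ } \tag{5.2}
$$

Each iteration solves the convex auxiliary problem of [12] with a modified linear term, and needs no new information about $f$. We assume that these problems are solved exactly.

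**Theorem 4** *Let $f\in\mathcal F_p(L)$, $1<c<p$ and $0<\theta\le1$. Then process (5.2) reaches a $\theta$-stationary point within $C\theta^{-2}$ iterations, where $C$ depends only on $p$ and $c$.*

*Proof* We may assume that $\ell=1$. Below, $C$ denotes positive constants depending only on $p$ and $c$. Let $r_k=\|h_k\|$. If $r_1=0$, then $h_1$ is stationary, so assume that $r_1>0$. Put

$$
b_k=d(h_{k+1})-d(h_k)-\langle\nabla d(h_k),h_{k+1}-h_k\rangle\ge0 .
$$

The definition of $h_{k+1}$ gives

$$
\begin{aligned}
\Omega_c(h_{k+1})&\le\Omega_c(h_k)-(p-c)b_k,\\
\nabla\Omega_c(h_{k+1})&=(p-c)\left(\nabla d(h_k)-\nabla d(h_{k+1})\right).
\end{aligned} \tag{5.3}
$$

For $k\ge1$ we have $\Omega_c(h_k)\le\Omega_c(h_1)$ and $\Omega_p(h_1)\le\Omega_p(h_k)$. Adding these inequalities, we get $r_k\ge r_1$.

Since $\nabla\Omega_p(h_1)=0$, inequality (1.4) yields $\|\nabla f(x+h_1)\|\le(p+1)^2r_1^p$. By (1.3) and convexity of $f$, for every $h$,

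$$
\begin{aligned}
\Omega_c(h)-\Omega_c(h_1)&\ge f(x+h)-f(x+h_1)+(c-1)\|h\|^{p+1}-(c+1)r_1^{p+1}\\
&\ge(c-1)\|h\|^{p+1}-(p+1)^2r_1^p(\|h\|+r_1)-(c+1)r_1^{p+1}.
\end{aligned}
$$

Consequently,

$$
r_1\le r_k\le Cr_1\quad(k\ge1),\qquad\sum_{k\ge1}b_k\le Cr_1^{p+1}. \tag{5.4}
$$

Let $k\ge1$. On the quarter of the segment $[h_k,h_{k+1}]$ adjacent to its endpoint of larger norm, the norm is at least $r_1/2$. Hence (1.6) gives

$$
b_k\ge C^{-1}r_1^{p-1}\|h_{k+1}-h_k\|^2 .
$$

On the other hand, (1.6), (5.3) and (5.4) give

$$
\|\nabla\Omega_c(h_{k+1})\|\le Cr_1^{p-1}\|h_{k+1}-h_k\| .
$$

If $h_{k+1}$ violates (5.1), it follows that $b_k\ge C^{-1}\theta^2r_1^{p+1}$. By (5.4), this happens at most $C\theta^{-2}$ times. □

We can now choose $c$ without regard to convexity. The next proof starts by squaring the optimality condition, as in [12, Lemma 1] and [7].

**Lemma 5** *Let $f\in\mathcal F_p(L)$ and $c=\frac43\sqrt p$. If $h$ is $\frac13$-stationary, then*

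$$
f(x+h)\le\min_{y}\left\{f(y)+\frac{\sqrt p\,L}{(p+1)!}\|y-x\|^{p+1}\right\}. \tag{5.5}
$$

*Proof* Put $g=\nabla f(x+h)$, $r=\|h\|$ and $a=\frac43(p+1)\ell$. By (1.4) and (5.1),

$$
\|g+\sqrt p\,a\,r^{p-1}h\|\le ar^p .
$$

If $r=0$, then $g=0$ and there is nothing to prove. Otherwise, squaring gives

$$
\langle g,h\rangle\le-\frac{\|g\|^2}{2\sqrt p\,ar^{p-1}}-\frac{(p-1)a}{2\sqrt p}\,r^{p+1}.
$$

Let $s=\|y-x\|$. Using convexity of $f$ and then maximizing over $\|g\|$, we obtain

$$
f(x+h)-f(y)\le\langle g,h\rangle+\|g\|s\le\frac a{2\sqrt p}\left(p\,r^{p-1}s^2-(p-1)r^{p+1}\right).
$$

The right-hand side is largest at $r^2=\frac p{p+1}s^2$, where it equals

$$
\frac43\left(\frac p{p+1}\right)^{\frac{p-1}2}\sqrt p\,\ell s^{p+1}.
$$

The sequence $(1+1/p)^{p-1}$ is increasing and equals $\frac{16}9$ at $p=3$. This proves (5.5). □

Inequality (5.5) is inequality (2.11) of [12], with its coefficient $pM+L\ge(p+1)L$ replaced by $\sqrt p\,L$. It also implies that $f(x+h)\le f(x)$. The proof of Theorem 2 in [12] uses only these two properties of the step, so we obtain the following bound.

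**Corollary 3** *Let $f\in\mathcal F_p(L)$ have a minimizer $x_*$, and let $\|x-x_*\|\le D$ whenever $f(x)\le f(x_0)$. Define $x_{t+1}=x_t+h$, where $h$ is a $\frac13$-stationary point produced by (5.2) at $x_t$ with $c=\frac43\sqrt p$. Then*

$$
f(x_t)-f(x_*)\le\frac{\sqrt p\,LD^{p+1}}{p!}\left(\frac{p+1}t\right)^p,\qquad t\ge1 .
$$

*Each step needs one call of the oracle and a number of convex auxiliary problems bounded in terms of $p$ alone.*

Note that $\frac43\sqrt p<c_p$ for all $p\ge3$. For large $p$, leaving the convex range is necessary for (5.5). Indeed, let $f$ be a nonconstant linear function, and let $h$ minimize $\Omega_c$. A direct computation shows that (5.5) holds with a constant $K$ in place of $\sqrt p$ only if

$$
K\ge c\left(\frac p{p+1}\right)^p\ge\frac c{\mathrm e}.
$$

For $p\ge4$ and $c\ge c_p$, this lower bound is at least $p/\mathrm e$.

## 6 Discussion

For $p\ge4$, the coefficient chosen in [12] is the exact boundary both for convexity of the model and, unless P = NP, for its efficient minimization. For $p=3$, the boundary is $M=\frac{1+\sqrt2}3L$ in the notation of that paper. Thus a third-order model remains convex when $L$ is underestimated by 19%. At higher orders, any underestimate can make the auxiliary problem NP-hard.

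Several questions remain open. The bound of Theorem 4 is polynomial in $1/\theta$. We do not know whether a bound polynomial in $\ln\frac1\theta$ is possible for $1<c<c_p$.

A global minimizer of $\Omega_1$ satisfies (5.5) with the constant $2$ in place of $\sqrt p$, but computing it is NP-hard. Theorem 3 does not exclude a different efficient step whose constant is bounded independently of $p$.

Finally, our extremal functions use the Euclidean structure and the integer degree of the remainder. We have not determined the thresholds for Hölder continuous derivatives or for other norms.
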